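# Surrogate-Powered Inference: A Short Proof of the No-harm Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate labels can sharpen inference from a small validated sample, but the weights that combine them must be estimated. The SPI+ estimator of Chen et al. (2025) estimates these weights by the lasso or the group lasso. Their main theorem states that SPI+ is asymptotically equivalent to the estimator with optimal weights. We give a short, self-contained proof at the sparsity levels they announce, $s_*^2\log(pq)=o(n)$ and $pq_*^2(p\vee\log q)=o(n)$. One argument covers both penalties, growing dimensions and weak sparsity. It centers the estimated weights at the population version of the penalized regression, and needs only optimality conditions, Hölder's inequality and Bernstein's inequality. An example shows that its upper eigenvalue condition cannot be dropped.

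## 1 Introduction

When accurate labels are expensive, a study may validate only $n$ of its subjects while recording noisy surrogates for all of them. Surrogate-powered inference (SPI; Chen et al., 2025) corrects the label-only estimator by $\Gamma\Delta$. Here $\Delta\in\mathbb R^q$ is the difference between the surrogate models fitted on the validated sample and on the full sample, and $\Gamma$ is a $p\times q$ weighting matrix. The optimal matrix $\Gamma_0$ is unknown, and SPI+ replaces it with a penalized estimate $\hat\Gamma_s$.

Theorem 3 of Chen et al. (2025) asserts that this replacement is asymptotically free, that is, $(\Gamma_0-\hat\Gamma_s)\Delta=o_p(n^{-1/2})$. For the lasso, the announced requirement is $s_*^2\log(pq)=o(n)$, where $s_*$ counts the nonzero entries of $\Gamma_0$. The usual argument does not reach this level. It multiplies an $\ell_1$ error of order $s_*\sqrt{\log(pq)/n}$ by $\|\Delta\|_\infty=O_p(\sqrt{\log q/n})$, and so pays for the dimension twice.

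We pay once by inserting the population minimizer $\bar\Gamma$ of the penalized criterion:
$$
(\Gamma_0-\hat\Gamma_s)\Delta=(\Gamma_0-\bar\Gamma)\Delta-(\hat\Gamma_s-\bar\Gamma)\Delta. \tag{1}
$$
The matrix $\Gamma_0-\bar\Gamma$ is nonrandom, so the first term needs no maximum over the coordinates of $\Delta$. The matrix $\hat\Gamma_s-\bar\Gamma$ is random, but its $\ell_1$ norm is only $O_p(s_*/\sqrt n)$, with no logarithm. Each term therefore carries a single square root of a logarithm.

### 1.1 Related Work and Contributions

The arXiv version of Chen et al. (2025) gives an error decomposition and the sparsity requirements, but neither a list of regularity conditions nor a proof. We know of no complete proof elsewhere. We therefore state explicit conditions, and we use none of that paper's results.

Augmented estimation goes back to Robins et al. (1994) and Chen and Chen (2000). Its lasso version was analyzed through the direct $\ell_1$–$\ell_\infty$ bound by Bloniarz et al. (2016), who require $s_*\log q=o(\sqrt n)$, and by Leluc et al. (2021) for control variates. Weaker sparsity suffices after sample splitting or decorrelation (Wager et al., 2016; Su et al., 2023), but these devices change the estimator. In related debiasing problems, the direct bound has been improved by leave-one-out analysis and Gaussian interpolation (Javanmard and Montanari, 2018; Bellec and Zhang, 2019), and by first-order expansions based on Gaussian complexity (Bellec and Kuchibhotla, 2019). Our proof needs none of these tools. It also needs no support recovery and no bound on the size of the selected model.

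The closest work in method is van de Geer (2018), who compares the lasso with its population version in prediction norm under a Gaussian linear model. That comparison, and the use of the largest eigenvalue to count nearly active coordinates, are her ideas; see also Meinshausen and Yu (2009) for the noiseless lasso. The cone argument (Bickel et al., 2009; Lounici et al., 2011) and the entrywise comparison of Gram matrices (van de Geer and Bühlmann, 2009) are standard. We add an elementary penalty-norm version of the comparison that requires no linear model, its use in (1), and the counterexample in Section 4.

### 1.2 Organization of the Paper

Section 2 defines the estimators and states the conditions. Section 3 gives the theorem and its complete proof. Section 4 examines the upper eigenvalue bound, and Section 5 discusses scope. The appendices prove the results of Section 4 and verify the $m$-estimator expansions.

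## 2 SPI: Estimators and Conditions

### 2.1 Problem Setup

Let $(\mathbf x_i,\mathbf s_i,y_i,R_i)$, $i=1,\dots,N$, be i.i.d., with covariates $\mathbf x$, a vector $\mathbf s$ of $K$ surrogates, and a label $y$ observed when $R=1$. The labeling rule is known and satisfies
$$P(R=1\mid \mathbf x,\mathbf s,y)=\rho(\mathbf x,\mathbf s)\ge\varepsilon>0.$$
Write $\mathcal V=\{i:R_i=1\}$, $n=|\mathcal V|$ and $r=\mathbb E\rho$. The distribution and all dimensions may vary with $N$, while $\varepsilon$ is fixed. Thus $n/(rN)\to1$ in probability, and $n$ and $N$ have the same order.

The target $\beta_0\in\mathbb R^p$ solves $\mathbb E\,m(\beta;y,\mathbf x)=0$. The parameter $\theta_0^{(k)}\in\mathbb R^d$ of the $k$th surrogate solves $\mathbb E\,h(\theta;s^{(k)},\mathbf x)=0$, and stacking these gives $\theta_0\in\mathbb R^q$ with $q=dK$. The sample equations with weights $R_i/\rho_i$ define $\hat\beta_{\mathcal V}$ and $\hat\theta_{\mathcal V}$. The unweighted full-sample equations define $\hat\theta_{\mathcal F}$. Set $\Delta=\hat\theta_{\mathcal V}-\hat\theta_{\mathcal F}$, and let $\psi\in\mathbb R^p$ and $\eta\in\mathbb R^q$ be the mean-zero full-data influence functions for $\beta$ and $\theta$.

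We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_\infty$ for the largest absolute entry. The sub-Gaussian norm is $\|V\|_{\rm sg}=\inf\{t>0:\mathbb E\exp(V^2/t^2)\le2\}$. The positive constants $c,C$ do not depend on $N$ and may change between lines.

### 2.2 Method

Let $\mathbb P_n$ denote the average over $\mathcal V$, and $\mathbb E_1$ the expectation given $R=1$. With $w=(1-\rho)/\rho^2\in[0,\varepsilon^{-2}]$, define
$$
\Sigma=\mathbb E_1(w\eta\eta^{\top}),\qquad
\Gamma_0=\mathbb E_1(w\psi\eta^{\top})\Sigma^{-1},\qquad
e=\psi-\Gamma_0\eta. \tag{2}
$$
Then $\mathbb E_1(we\eta^\top)=0$. Since $\mathbb E_1(wf)=r^{-1}\mathbb E\{(1-\rho)f/\rho\}$ for any function $f$ of $(\mathbf x,\mathbf s,y)$, this $\Gamma_0$ is the optimal matrix of Chen et al. (2025). Their oracle and SPI+ estimators are
$$
\hat\beta^*_{SPI}=\hat\beta_{\mathcal V}-\Gamma_0\Delta,\qquad
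\hat\beta_{SPI+}=\hat\beta_{\mathcal V}-\hat\Gamma_s\Delta,
$$
where $\hat\Gamma_s$ is any minimizer of
$$
\tfrac12\,\mathbb P_n\bigl(w\|\psi-\Gamma\eta\|^2\bigr)+\lambda\Omega(\Gamma),
\qquad \Omega(\Gamma)=\sum_g\|\Gamma_g\|. \tag{3}
$$
The groups $g$ partition the entries of $\Gamma$ and have a common size $b$. They are single entries for the lasso ($b=1$) and columns for the group lasso ($b=p$). For a set $T$ of groups, $\Gamma_T$ keeps those groups and sets the others to zero.

As in Bloniarz et al. (2016), we allow approximate sparsity, measured by
$$
s_\lambda=\max\Bigl\{1,\ \sum_g\min\bigl(1,\|\Gamma_{0,g}\|/\lambda\bigr)\Bigr\}. \tag{4}
$$

We use three conditions, with fixed positive constants $M$, $\kappa$ and $\Lambda$.

**Condition 1 (tails).** For every coordinate $j$ and every unit vector $a$, the variables $\eta_j$, $a^\top\psi$ and $a^\top e$ have sub-Gaussian norm at most $M$.

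**Condition 2 (eigenvalues).** The eigenvalues of $\Sigma$ lie in $[\kappa,\Lambda]$.

**Condition 3 (influence functions).** Write
$$
\hat\beta_{\mathcal V}-\beta_0=\frac1N\sum_{i=1}^N\frac{R_i}{\rho_i}\psi_i+\nu_0,\qquad
\Delta=\bar\xi+\nu,\qquad
\bar\xi=\frac1N\sum_{i=1}^N\Bigl(\frac{R_i}{\rho_i}-1\Bigr)\eta_i .
$$

(a) $\|\nu\|_\infty=O_p(N^{-1/2})$.

(b) For the unit vectors $a=a_N$ of interest, $a^\top(\nu_0-\Gamma_0\nu)=o_p(N^{-1/2})$.

Condition 3 concerns only the unpenalized $m$-estimators and the nonrandom matrix $\Gamma_0$. Part (b) says that the oracle is asymptotically linear, and it is needed only for the normal limit. Appendix B verifies both parts for smooth estimating equations. In particular, part (a) holds there throughout the regime of Chen et al. (2025), in which $p,d=o(\sqrt n)$ and $q$ is polynomial in $n$.

## 3 SPI+: Oracle Equivalence and the No-harm Property

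### 3.1 Main Result

**Theorem 1.** *Assume Conditions 1, 2 and 3(a). There is a constant $A\ge1$, depending only on $\varepsilon$ and $M$, such that every nonrandom $\lambda$ with*
$$
\lambda\ge A\sqrt{\frac{b+\log(pq)}{N}},\qquad N\lambda^2\to\infty,\qquad \sqrt b\,s_\lambda\lambda\to0 \tag{5}
$$
*gives*
$$
\sqrt n\,\|\hat\beta_{SPI+}-\hat\beta^*_{SPI}\|=O_p(\sqrt b\,s_\lambda\lambda)=o_p(1). \tag{6}
$$
*Let $\Sigma_{SPI^*}=\mathbb E(\psi\psi^\top/\rho)-r\Gamma_0\Sigma\Gamma_0^\top$. If Condition 3(b) also holds and $r\,a^\top\Sigma_{SPI^*}a\to\sigma^2$, then*
$$\sqrt n\,a^\top(\hat\beta_{SPI+}-\beta_0)\xrightarrow{d}N(0,\sigma^2).$$

For fixed $p$, with Condition 3(b) in every direction, the Cramér–Wold device gives the limit $N(0,\lim r\Sigma_{SPI^*})$ whenever this matrix limit exists. The label-only estimator corresponds to $\mathbb E(\psi\psi^\top/\rho)$, and the matrix subtracted from it is positive semidefinite. This is the no-harm property.

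To recover the announced sparsity levels, take $\lambda$ at its lower bound in (5). If $pq$ does not diverge, multiply it by a factor that diverges slowly enough. The last requirement in (5) then covers three cases.

- **Lasso.** If $\Gamma_0$ has at most $s_*\ge1$ nonzero entries, then $b=1$ and $s_\lambda\le s_*$. It suffices that $s_*^2\log(pq)=o(n)$ (read $\log(pq)$ as $1$ when $pq=1$).
- **Group lasso.** If $\Gamma_0$ has at most $q_*\ge1$ nonzero columns, then $b=p$ and $s_\lambda\le q_*$. It suffices that $pq_*^2(p\vee\log q)=o(n)$.
- **Weak sparsity.** If $\sum_g\|\Gamma_{0,g}\|^\alpha\le L$ with $0<\alpha<1$ and $L\ge1$, then $s_\lambda\le L\lambda^{-\alpha}$ for $\lambda\le1$. It suffices that $\sqrt b\,L\lambda^{1-\alpha}\to0$.

### 3.2 Proof of Theorem 1

**Preliminaries.** We use Bernstein's inequality in the following form (Vershynin, 2018, Sections 2.7–2.8). For i.i.d. variables $V_i$ of bounded sub-exponential norm, such as products of two variables of bounded sub-Gaussian norm,
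$$
P\Bigl(\Bigl|\frac1n\sum_{i=1}^nV_i-\mathbb EV_1\Bigr|>t\Bigr)\le2e^{-cnt^2},\qquad 0<t\le1. \tag{7}
$$
Given $R_1,\dots,R_N$, the validated subjects are i.i.d. from the law given $R=1$. Condition 1 holds under that law with a larger constant, because $r\ge\varepsilon$. Moreover, $n\ge\varepsilon N/2$ with probability tending to one.

Put $\hat\Sigma=\mathbb P_n(w\eta\eta^\top)$ and $\tau=\sqrt{\log(2q)/N}\le\lambda$. A union bound in (7), together with Condition 3(a), gives
$$
\mu:=\|\hat\Sigma-\Sigma\|_\infty=O_p(\tau),\qquad \|\Delta\|_\infty=O_p(\tau). \tag{8}
$$
For either penalty, the columns of any $p\times q$ matrix $B$ satisfy $\sum_j\|B_{\cdot j}\|\le\Omega(B)$. Hence
$$
\|Bv\|\le\Omega(B)\|v\|_\infty,\qquad
|\langle B(\hat\Sigma-\Sigma),B\rangle|\le\mu\,\Omega(B)^2. \tag{9}
$$
Recall that $Z$ is a subgradient of $\Omega$ at $\Gamma$ if and only if $\|Z_g\|\le1$ and $\langle Z_g,\Gamma_g\rangle=\|\Gamma_g\|$ for every $g$.

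**Step 1: the population solution.** Let $\bar\Gamma$ minimize (3) with $\mathbb E_1$ in place of $\mathbb P_n$, and set $D=\Gamma_0-\bar\Gamma$. The optimality condition is $D\Sigma=\lambda Z$, with $Z$ a subgradient at $\bar\Gamma$.

For each group, $\langle Z_g,D_g\rangle+\|D_g\|$ is at most $2\|D_g\|$. It is also at most
$$(\|\Gamma_{0,g}\|-\|\bar\Gamma_g\|)+(\|\Gamma_{0,g}\|+\|\bar\Gamma_g\|)=2\|\Gamma_{0,g}\|.$$
Use the first bound for the groups with $\|\Gamma_{0,g}\|>\lambda$, of which there are at most $s_\lambda$. Use the second for the others, whose norms sum to at most $s_\lambda\lambda$. This gives
$$
\langle Z,D\rangle+\Omega(D)\le2\sqrt{s_\lambda}\,\|D\|+2s_\lambda\lambda. \tag{10}
$$
Since $\langle Z,D\rangle\ge\kappa\|D\|^2/\lambda$, it follows that $\|D\|\le C\sqrt{s_\lambda}\,\lambda$.

Define the nonrandom set $T=\{g:\|Z_g\|>1/2\}$, outside which $\bar\Gamma$ vanishes. Then
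$$
\Omega(D)\le Cs_\lambda\lambda,\qquad
|T|\le4\|Z\|^2\le\frac{4\Lambda^2\|D\|^2}{\lambda^2}\le Cs_\lambda. \tag{11}
$$

**Step 2: the sample solution.** Let $U=\hat\Gamma_s-\bar\Gamma$ and
$$G=(\mathbb P_n-\mathbb E_1)\{w(e+D\eta)\eta^\top\}.$$
We first claim that
$$
P\Bigl(\max_g\|G_g\|\le\lambda/4\Bigr)\to1,\qquad
\|G_T\|=O_p\bigl(\sqrt{bs_\lambda/N}\bigr). \tag{12}
$$
For any unit vector $a$, we have $\|a^\top(e+D\eta)\|_{\rm sg}\le M+M\Omega(D)$, which is at most $2M$ for large $N$. Each group lies in a single column, so (7) applies to $\langle v,G_g\rangle$ for every unit $v\in\mathbb R^b$. The norm $\|G_g\|$ is at most twice the maximum of $\langle v,G_g\rangle$ over a $1/2$-net of the sphere with at most $5^b$ points. The first event in (12) therefore fails with probability at most $2pq\,5^be^{-cN\lambda^2}+o(1)$, which tends to zero when $A$ is large enough. The second claim follows from Markov's inequality: given the $R_i$, the $b|T|$ entries in the fixed set $T$ are centered and have variance at most $C/n$.

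Now subtract the population optimality condition from the sample one. This gives
$$U\hat\Sigma+\lambda(\hat Z-Z)=G,$$
with $\hat Z$ a subgradient at $\hat\Gamma_s$. By monotonicity of subgradients, $\langle\hat Z_g-Z_g,U_g\rangle\ge0$ for all $g$. For $g\notin T$, this inner product is at least $\|U_g\|/2$, because $\bar\Gamma_g=0$ and $\|Z_g\|\le1/2$. Taking the inner product with $U$, we obtain on the event in (12)
$$
\langle U\hat\Sigma,U\rangle+\frac\lambda4\,\Omega(U_{T^c})\le\langle G_T,U_T\rangle. \tag{13}
$$

The right side of (13) is at most $\lambda\Omega(U_T)/4$, so
$$\Omega(U)\le2\Omega(U_T)\le2\sqrt{|T|}\,\|U\|.$$
It is also at most $\|G_T\|\|U\|$, so (9) gives
$$(\kappa-4|T|\mu)\|U\|^2\le\|G_T\|\|U\|.$$
By (8) and (11), $|T|\mu=O_p(s_\lambda\lambda)=o_p(1)$. Hence, with probability tending to one,
$$
\Omega(U)\le\frac4\kappa\sqrt{|T|}\,\|G_T\|=O_p\bigl(s_\lambda\sqrt{b/N}\bigr). \tag{14}
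$$

**Step 3: equivalence.** By (1), $\hat\beta_{SPI+}-\hat\beta^*_{SPI}=D\bar\xi+D\nu-U\Delta$. Each $\bar\xi_j$ is centered with variance at most $C/N$, and $D$ is nonrandom. Therefore
$$
\mathbb E\|D\bar\xi\|\le\sum_j\|D_{\cdot j}\|\,\mathbb E|\bar\xi_j|\le C\,\Omega(D)/\sqrt N\le Cs_\lambda\lambda/\sqrt N .
$$
For the other two terms, (9) gives
$$
\|D\nu\|\le\Omega(D)\|\nu\|_\infty=O_p(s_\lambda\lambda/\sqrt N),\qquad
\|U\Delta\|\le\Omega(U)\|\Delta\|_\infty=O_p(\sqrt b\,s_\lambda\lambda/\sqrt N).
$$
This proves (6).

**Step 4: normality.** By (6) and Condition 3(b),
$$
a^\top(\hat\beta_{SPI+}-\beta_0)=\frac1N\sum_{i=1}^Na^\top\tilde\psi_i+o_p(N^{-1/2}),\qquad
\tilde\psi=\psi+\Bigl(\frac R\rho-1\Bigr)e.
$$
Given $(\mathbf x,\mathbf s,y)$, the factor $R/\rho-1$ has mean zero and variance $(1-\rho)/\rho$. Together with $\mathbb E_1(we\eta^\top)=0$, this gives
$$
\operatorname{Var}(\tilde\psi)=\mathbb E(\psi\psi^\top)+r\,\mathbb E_1(wee^\top)
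=\mathbb E(\psi\psi^\top/\rho)-r\Gamma_0\Sigma\Gamma_0^\top=\Sigma_{SPI^*}.
$$
The third absolute moments of $a^\top\tilde\psi$ are bounded by Condition 1. The Lindeberg–Feller theorem and $n/(rN)\to1$ complete the proof. ∎

## 4 The Role of the Upper Eigenvalue Bound

The constant $\Lambda$ enters the proof once, to bound $|T|$ in (11). The next result describes what happens without it. It is not used in proving Theorem 1.

**Proposition 2.** *Assume Conditions 1 and 3(a) and only the lower bound in Condition 2. Let $\lambda$ satisfy the first two requirements in (5) and $s_\lambda\lambda\to0$.*

*(a) We have $\Omega(\hat\Gamma_s-\Gamma_0)=O_p(s_\lambda\lambda)$ and*
$$\sqrt n\,\|\hat\beta_{SPI+}-\hat\beta^*_{SPI}\|=O_p\bigl(s_\lambda\lambda\sqrt{\log(2q)}\bigr).$$

*(b) There are models satisfying these assumptions and Condition 3(b), with $p=d=1$, $q$ polynomial in $N$ and $s_*^2\log q=o(N)$, in which $\sqrt n\,|\hat\beta_{SPI+}-\hat\beta^*_{SPI}|\to\infty$ in probability for every such $\lambda$.*

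Part (a) is the usual bound. It allows an unbounded largest eigenvalue at the cost of a further logarithm in the lasso requirement. Part (b) shows that the announced lasso rate is false under a lower eigenvalue bound alone, and hence also under a restricted eigenvalue condition alone. Some further restriction, such as the upper bound in Condition 2, must be among the theorem's regularity conditions.

## 5 Discussion

The proof separates shrinkage, which is nonrandom, from sampling error, which is governed by a fixed set of $O(s_\lambda)$ groups. The lasso and group lasso requirements are the cases $b=1$ and $b=p$ of the single condition $\sqrt b\,s_\lambda\lambda\to0$.

Like Theorem 3 of Chen et al. (2025), our result concerns criterion (3), written with the influence functions themselves, under a fixed labeling rule. We take the tuning parameter to be nonrandom. We make no claim about plug-in influence functions, cross-validated tuning or multiwave labeling.

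## Appendix A: Proof of Proposition 2

### A.1 The Upper Bound

Put $\hat D=\Gamma_0-\hat\Gamma_s$, $G_0=\mathbb P_n(we\eta^\top)$ and $u=\sqrt{s_\lambda}\|\hat D\|+s_\lambda\lambda$. The optimality condition is $\hat D\hat\Sigma+G_0=\lambda\hat Z$.

The derivation of (10) applies to $(\hat Z,\hat D)$. The first claim in (12) applies to $G_0$, by taking $D=0$ in its proof. Thus, with probability tending to one,
$$
\langle\hat D\hat\Sigma,\hat D\rangle+\tfrac34\lambda\,\Omega(\hat D)\le2\lambda u .
$$
This gives $\Omega(\hat D)\le3u$ and, by (9), $\kappa\|\hat D\|^2\le2\lambda u+9\mu u^2$. Consequently,
$$
u^2\le2s_\lambda\|\hat D\|^2+2s_\lambda\lambda u\le(2+4/\kappa)s_\lambda\lambda u+(18/\kappa)s_\lambda\mu u^2 .
$$
Since $s_\lambda\mu=o_p(1)$, we get $u=O_p(s_\lambda\lambda)$. The remaining assertion follows from (8) and (9). ∎

### A.2 The Counterexample

**Construction.** Take $\rho=1/2$, $m=y-\beta$, $h=s^{(k)}-\theta$ and $s_*=\lceil\sqrt N/(\log N)^{3/4}\rceil$. Let $e$ be a symmetric random sign and $I=1\{e=1\}$. Let $f_l$ and $\zeta_{lj}$, for $1\le l\le s_*$ and $0\le j\le N^2$, be independent standard normal variables, independent of $e$. Define
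$$
s^{(l,0)}=I(f_l+\zeta_{l0}),\qquad
s^{(l,j)}=I(4f_l+\zeta_{lj})\ \ (j\ge1),\qquad
y=s_*^{-1/2}\sum_ls^{(l,0)}+e .
$$
Then $\psi=y$, $\eta=\mathbf s$, $w=2$ and $e\mathbf s=\mathbf s$. Hence $\Gamma_0$ equals $s_*^{-1/2}$ at the positions $(l,0)$ and zero elsewhere. Also $q=s_*(N^2+1)$, so $s_*^2\log q=o(N)$.

For $\delta\in\mathbb R^q$, put $v_l=\delta_{l0}+4\sum_{j\ge1}\delta_{lj}$. Then
$$\delta^\top\Sigma\delta=\|\delta\|^2+\sum_lv_l^2,$$
so the lower eigenvalue bound holds with $\kappa=1$. Condition 1 is immediate. With $\bar{\mathbf s}=\mathbb P_n\mathbf s$, we have $\nu=(1-2n/N)\bar{\mathbf s}$ and $\nu_0-\Gamma_0\nu=(1-2n/N)\mathbb P_ne$, which gives Condition 3.

The requirement $s_\lambda\lambda\to0$ forces $s_*\lambda\to0$, so $\lambda<s_*^{-1/2}$ for large $N$. Write $\omega=s_*\lambda\sqrt{\log N/N}$.

**A nearly optimal point.** The vector $\hat\delta=(\hat\Gamma_s-\Gamma_0)^\top$ minimizes
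$$
F(\delta)+\tfrac12\delta^\top(\hat\Sigma-\Sigma)\delta-2\delta^\top\bar{\mathbf s},\qquad
F(\delta)=\tfrac12\delta^\top\Sigma\delta+\lambda\bigl(\|\Gamma_0^\top+\delta\|_1-\|\Gamma_0^\top\|_1\bigr).
$$
The penalty difference is at least $\lambda\sum_{l,j}\delta_{lj}$. Therefore
$$
F(\delta)\ge\sum_l\Bigl(\tfrac12\delta_{l0}^2+\tfrac34\lambda\delta_{l0}+\tfrac12v_l^2+\tfrac14\lambda v_l\Bigr)\ge-\tfrac5{16}s_*\lambda^2 .
$$

For each $l$, divide the indices $j\ge1$ into $N$ batches of size $N$. From each batch select the index that maximizes $\mathbb P_n(I\zeta_{lj})$. Define $\delta'$ to equal $-3\lambda/4$ at each position $(l,0)$, $\lambda/(8N)$ at the selected positions, and zero elsewhere. Direct substitution gives
$$F(\delta')=-\tfrac5{16}s_*\lambda^2+\frac{s_*\lambda^2}{128N}.$$

Given all $R_i$ and $e_i$, the averages $\mathbb P_n(I\zeta_{lj})$ are independent centered normal variables with common variance $\{1+o_p(1)\}/N$. For large $N$, the maximum of $N$ independent standard normal variables is below $\sqrt{\log N}$ with probability at most $\exp(-N^{1/3})$. We take a union bound over the $s_*N$ batches. The terms involving $f_l$ and $\zeta_{l0}$ contribute only $O_p(\lambda\sqrt{s_*/N})=o_p(\omega)$. It follows that $\delta'^\top\bar{\mathbf s}\ge\omega/9$ with probability tending to one.

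**Conclusion.** Comparing the criterion at $\hat\delta$ and $\delta'$ gives
$$
2\hat\delta^\top\bar{\mathbf s}\ge2\delta'^\top\bar{\mathbf s}-\frac{s_*\lambda^2}{128N}-\frac\mu2\bigl(\|\hat\delta\|_1^2+\|\delta'\|_1^2\bigr).
$$
By part (a) and the construction, both $\ell_1$ norms are $O_p(s_*\lambda)$. By (8), the last term is then $O_p(s_*\lambda\,\omega)=o_p(\omega)$. The middle term is also $o(\omega)$. Thus $\hat\delta^\top\bar{\mathbf s}\ge\omega/10$ with probability tending to one.

Finally, $\Delta=(1-n/N)(\bar{\mathbf s}-\tilde{\mathbf s})$, where $\tilde{\mathbf s}$ is the average over the unlabeled subjects. Given the $R_i$, this average is centered and independent of $\hat\delta$. Hence $\hat\delta^\top\tilde{\mathbf s}=O_p(s_*\lambda/\sqrt N)=o_p(\omega)$. With probability tending to one,
$$
\sqrt n\,(\hat\beta^*_{SPI}-\hat\beta_{SPI+})=\sqrt n\,\hat\delta^\top\Delta\ge c\,s_*\lambda\sqrt{\log N}\ge c(\log N)^{1/4}.\qquad ∎
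$$

## Appendix B: Verification of Condition 3

This appendix applies the classical contraction argument for $m$-estimators, uniformly over the surrogates. A dot denotes the Jacobian with respect to the parameter.

**Lemma 3.** *Let $p,d=o(\sqrt N)$ and let $q$ be at most polynomial in $N$. Suppose that the following hold for $h$ at $\theta_0^{(k)}$, uniformly in $k$, and likewise for $m$ at $\beta_0$.*

*(i) The matrix $J=\mathbb E\dot h$ satisfies $\|J^{-1}\|_{\rm op}\le C$.*

*(ii) For all unit vectors $u,v$, the variables $u^\top h$ and $u^\top\dot h\,v$ have sub-exponential norm at most $C$.*

*(iii) With probability tending to one, the Jacobians of all the sample estimating functions are $C$-Lipschitz in operator norm on balls of fixed radius about the true values.*

*Then, with probability tending to one, each estimating equation has a unique root in a ball of small fixed radius about the true value. For these roots, with influence functions $-J^{-1}h$ and their analogue for $m$,*
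$$
\|\nu_0\|=O_p\Bigl(\frac{p+\log N}N\Bigr),\qquad \|\nu\|_\infty=O_p\Bigl(\frac{d+\log N}N\Bigr).
$$

*Proof.* Let $f$ be one of the $2K$ sample estimating functions for the surrogates, with true value $\theta^\circ$. Put $t=C'\sqrt{(d+\log N)/N}$. Apply (7) on $1/4$-nets of the unit sphere with at most $9^d$ points, and take a union bound. If $C'$ is large enough, then with probability tending to one all these functions satisfy
$$\|f(\theta^\circ)\|\le t,\qquad \|\dot f(\theta^\circ)-J\|_{\rm op}\le t.$$

The map $\Phi(\theta)=\theta-J^{-1}f(\theta)$ then satisfies
$$\|\Phi(\theta^\circ)-\theta^\circ\|\le Ct,\qquad \|\dot\Phi(\theta)\|_{\rm op}\le C(t+\|\theta-\theta^\circ\|).$$
For large $N$ it is a $1/2$-contraction of a small fixed ball into itself. Its fixed point $\hat\theta$ is the unique root in that ball, and $\|\hat\theta-\theta^\circ\|\le2Ct$. Therefore
$$\|\hat\theta-\Phi(\theta^\circ)\|=\|\Phi(\hat\theta)-\Phi(\theta^\circ)\|=O(t^2),$$
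uniformly over the $2K$ equations. Since $\Phi(\theta^\circ)-\theta^\circ$ is the corresponding average of influence functions, the bound on $\nu$ follows. The same argument for $m$ bounds $\nu_0$. ∎

Assumption (iii) is automatic for linear estimating equations. It also holds when second derivatives are uniformly bounded, as in logistic regression with bounded covariates of fixed dimension.

Lemma 3 gives Condition 3(a) for all $d=o(\sqrt N)$. It gives Condition 3(b) whenever
$$\|\Gamma_0^\top a\|_1(d+\log N)=o(\sqrt N),$$
and so for all $d=o(\sqrt N)$ if $\|\Gamma_0^\top a\|_1$ is bounded.

In general, Conditions 1 and 2 imply $\|\Gamma_0^\top a\|\le C$, because $\Gamma_0\eta=\psi-e$. Separating the at most $s_\lambda$ columns that contain a group of norm above $\lambda$ gives
$$\|\Gamma_0^\top a\|_1\le C\sqrt{s_\lambda}+s_\lambda\lambda.$$
Since (5) implies $s_\lambda=o(\sqrt N)$, Condition 3(b) needs no further restriction on $\Gamma_0$ when $d=O(N^{1/4})$.
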